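\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\tn}[1]{\|#1\|_{Tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ds}{D_{KL}^{sym}}

\begin{document}
\title{Exact data-processing inequalities for gentle measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measurement is $\alpha$-gentle if no outcome moves the measured state by more than $\alpha$ in trace distance. For $\alpha<1/2$, Butucea, Johannes and Stein showed that such a measurement maps two states at trace distance $T$ to distributions whose symmetrized Kullback-Leibler divergence is at most $64\alpha^2(1-2\alpha)^{-4}T^2$. We determine the optimal constant for every $\alpha<1$ and every dimension. For qubits it is $16\alpha^2/(1-\alpha^2)^2$. In higher dimension it changes form at $\alpha=3-2\sqrt2$, beyond which two outcomes no longer suffice. In dimension at least three we also compute the exact maximal divergence at a given distance $T$: for all $T$ if $\alpha\le1/4$, and otherwise for $T$ up to an explicit threshold which exceeds $1/2$ and tends to $1$ with $\alpha$. A threshold is unavoidable, because non-commuting states can be more informative than all commuting states at the same distance. Finally, the optimal constant remains valid for adaptive and repeated measurements, and we find the exact asymptotic minimax risk of gentle tomography in that setting.
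\end{abstract}

\section{Introduction}

Information about a quantum state is paid for by disturbing the state. Gentle measurements, formalized by Aaronson and Rothblum \cite{AR19}, limit this disturbance to a trace distance $\alpha$, whatever the outcome. The basic statistical question is how much information such a budget can buy.

Butucea, Johannes and Stein \cite{BJS25} addressed it with a quantum data-processing inequality (qDPI). Their main theorem says that for $\alpha<1/2$ the outcome distributions $\cP_1,\cP_2$ of two states $\rho_1,\rho_2$ satisfy
\begin{equation}\label{eq:old}
\Ds(\cP_1\|\cP_2)\le\Big(\frac{8\alpha}{(1-2\alpha)^2}\Big)^2\tn{\rho_1-\rho_2}^2 .
\end{equation}
Their quantum Label Switch (qLS) satisfies the reverse inequality with the constant $16\alpha^2/(1+\alpha^2)^2$. The ratio of the two constants tends to $4$ as $\alpha\to0$ and to infinity as $\alpha\to1/2$. For positive measurement operators they lower the constant in \eqref{eq:old} to $16\alpha^2/(1-\alpha)^4$. They conjecture that positive operators are always the gentlest choice, that the qLS is optimal for every $\alpha$, and that adaptivity does not change the rates for learning a qubit. Their later papers \cite{BJS26a,BJS26b} treat certification and estimation in high dimension. There, too, the sharp passage from gentleness to differential privacy is obtained only for positive operators.

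The classical model for \eqref{eq:old} is the inequality of \cite{DJW13} for locally private channels, which was refined in \cite{AZ22}. Optimal channels for a fixed pair of distributions were described by linear programming in \cite{KOV16}. Recently, \cite{GNCI26} showed that it is optimal to apply randomized response to a partition of the alphabet. For private quantum channels, the contraction of the trace distance is known \cite{CHR24,NW24}.

We replace \eqref{eq:old} by exact results. We find the optimal constant for all $\alpha<1$, all dimensions and arbitrary measurement operators (Theorem~\ref{thm:const}). At $\alpha=1/4$, for instance, the constant $64$ in \eqref{eq:old} becomes $256/225$ for qubits and $512/387$ in higher dimension. We then go beyond quadratic bounds and compute the largest divergence at a given trace distance (Theorem~\ref{thm:curve}). For commuting states this value can be deduced from \cite{GNCI26}. The general problem does not reduce to that case: we show that the classical value is exceeded by certain non-commuting states. An operator inequality lets us rule this out except for nearly orthogonal states, where we locate the maximum within an explicit factor. Along the way we prove the first and third conjectures above. The second turns out to be true for the testing error and false for the divergence.

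Section~\ref{sec:back} fixes notation. Section~\ref{sec:dp} identifies the outcome distributions of gentle measurements. The inequalities and their sharpness are proved in Section~\ref{sec:dpi}. Section~\ref{sec:learn} gives lower bounds for learning, and Section~\ref{sec:att} contains the matching estimator and the non-commuting example. Remaining questions are listed in Section~\ref{sec:disc}, and the operator inequality is proved in Section~\ref{sec:add}.

\section{Background on quantum statistics}\label{sec:back}

\subsection{States, measurements and divergences}

A state on $\mathbb C^d$, $d\ge2$, is a positive semi-definite matrix of trace one. As in \cite{BJS25}, a measurement is a countable family $M=(M_y)$ of $d\times d$ matrices whose effects $E_y=M_y^*M_y$ sum to $\Id$. We discard zero operators. In the state $\rho$, the outcome $y$ has probability $p(y)=\Tr(\rho E_y)$ and leaves the state $\rho_{M\to y}=M_y\rho M_y^*/p(y)$. We write $\cP_i$ for the outcome distribution under $\rho_i$, and
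\[
D_{KL}(\cP_1\|\cP_2)=\sum_yp_1(y)\log\frac{p_1(y)}{p_2(y)},\qquad
\Ds(\cP_1\|\cP_2)=\sum_yf(p_1(y),p_2(y)),
\]
where $f(p,p')=(p-p')\log(p/p')$. The function $f$ is convex and positively homogeneous, and hence subadditive.

\subsection{Two states at a given trace distance}

The trace distance is $\tn{\rho_1-\rho_2}=\frac12\Tr|\rho_1-\rho_2|$. For pure states it equals $(1-|\langle\psi_1|\psi_2\rangle|^2)^{1/2}$. If $T=\tn{\rho_1-\rho_2}>0$, the positive and negative parts of $\rho_1-\rho_2$ are $T\sigma_+$ and $T\sigma_-$ for states $\sigma_\pm$ with orthogonal supports. Thus
\begin{equation}\label{eq:jordan}
\rho_1=T\sigma_++\tau,\qquad\rho_2=T\sigma_-+\tau,\qquad\Tr\tau=1-T .
\end{equation}
If the states commute, the common part $\tau$ is positive semi-definite. In general it is not, and this is the difficulty of the quantum problem. The following lemma, proved in Section~\ref{sec:add}, limits its negativity.

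\begin{lemma}\label{lem:neg}
For every orthogonal projector $A$,
\[
-\Tr\big(\tau(\Id-A)\big)\le T\sqrt{\Tr(\sigma_+A)\Tr(\sigma_-A)} .
\]
\end{lemma}

\section{Gentleness and differential privacy without positivity}\label{sec:dp}

\begin{definition}
A measurement $M$ is $\alpha$-gentle on a set $\mathcal S$ of states if $\tn{\rho-\rho_{M\to y}}\le\alpha$ for all $\rho\in\mathcal S$ and all outcomes $y$ of positive probability. We write $M\in GM(\alpha)$ if this holds on the set of pure states.
\end{definition}

This is the hypothesis under which \eqref{eq:old} is stated. It means that each operator $K=M_y$ satisfies
\begin{equation}\label{eq:gentle}
|\langle\psi|K|\psi\rangle|^2\ge(1-\alpha^2)\langle\psi|K^*K|\psi\rangle\qquad\text{for all unit vectors }\psi .
\end{equation}
Throughout, $0<\alpha<1$ and
\[
k=\Big(\frac{1+\alpha}{1-\alpha}\Big)^2,\qquad\theta=k-1,\qquad
\cK=\{E\ge0:\lambda_{max}(E)\le k\lambda_{min}(E)\}.
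\]
The set $\cK$ is a closed convex cone. The effects of $M$ lie in $\cK$ exactly when $M$ is $\log k$-quantum differentially private.

\begin{proposition}\label{prop:dp}
If $M\in GM(\alpha)$, then all its effects lie in $\cK$, and $M$ is $\alpha$-gentle on all states. Conversely, if $E_y\in\cK$ and $\sum_yE_y=\Id$, then $(\sqrt{E_y})\in GM(\alpha)$.
\end{proposition}

In particular, $(M_y)\in GM(\alpha)$ implies $(|M_y|)\in GM(\alpha)$, as conjectured in \cite{BJS25}. The converse part is known \cite{BJS26b} and amounts to the Kantorovich inequality. The first step below is a form of the minimax principle for operators of Gustafson \cite{Gus68} and Asplund and Pt\'ak \cite{AP71}. We give a direct argument.

\begin{proof}
Let $K\neq0$ satisfy \eqref{eq:gentle}. We claim that every state $\rho$ satisfies
\begin{equation}\label{eq:mixed}
|\Tr(\rho K)|^2\ge(1-\alpha^2)\Tr(\rho K^*K).
\end{equation}
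On the compact convex set of states $\sigma$ with $\Tr(\sigma K)=\Tr(\rho K)$, the function $\Tr(\sigma K^*K)$ is maximal at an extreme point $\sigma$. Suppose that $\sigma$ has rank at least two. The hermitian operators on its support then form a real space of dimension at least four. One of them, $H\ne0$, satisfies the three real equations $\Tr H=0$, $\Tr(HK)=0$. The states $\sigma\pm\epsilon H$, for small $\epsilon$, contradict extremality. So $\sigma$ is pure, and \eqref{eq:gentle} for $\sigma$ gives \eqref{eq:mixed}.

By \eqref{eq:mixed}, the operator $K\otimes\Id$ moves a purification of $\rho$ by at most $\alpha$. Taking the partial trace proves gentleness on $\rho$.

Let $a\ge b$ be the extreme singular values of $K$, with right singular vectors $v,v'$. For $\rho=x\proj v+(1-x)\proj{v'}$, inequality \eqref{eq:mixed} implies
\[
(xa+(1-x)b)^2\ge(1-\alpha^2)(xa^2+(1-x)b^2).
\]
Small $x>0$ excludes $b=0$. The choice $x=b/(a+b)$ then gives $4ab/(a+b)^2\ge1-\alpha^2$, which is equivalent to $a^2\le kb^2$.

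Conversely, let $K=\sqrt{E_y}$ have extreme eigenvalues $a\ge b$. Since $(a\Id-K)(K-b\Id)\ge0$,
\[
(a+b)\langle\psi|K|\psi\rangle\ge\langle\psi|K^2|\psi\rangle+ab\ge2\sqrt{ab\,\langle\psi|K^2|\psi\rangle}.
\]
Together with $a^2\le kb^2$ this gives \eqref{eq:gentle}.
\end{proof}

We also use the operator version of the staircase decomposition of \cite{KOV16}.

\begin{lemma}\label{lem:stair}
Every $E\in\cK$ is a finite non-negative combination of operators $\Id+\theta A$, where $A$ is an orthogonal projector.
\end{lemma}
\begin{proof}
We can write $E=\lambda_{min}(E)(\Id+\theta A')$ with $0\le A'\le\Id$. By the spectral theorem, $A'$ is a convex combination of projectors.
\end{proof}

\section{The exact gentle data-processing inequality}\label{sec:dpi}

\subsection{The optimal constant}

Note that $k\le2$ if and only if $\alpha\le3-2\sqrt2$. We define
\[
C_d(\alpha)=\begin{cases}
\dfrac{\theta^2}{k}=\dfrac{16\alpha^2}{(1-\alpha^2)^2}&\text{if }d=2\text{ or }\alpha\le3-2\sqrt2,\\[3mm]
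\dfrac{2\theta^2}{k+2}=\dfrac{32\alpha^2}{(1-\alpha)^2(3-2\alpha+3\alpha^2)}&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:const}
Let $0<\alpha<1$ and $M\in GM(\alpha)$. For all states $\rho_1,\rho_2$ on $\mathbb C^d$,
\[
D_{KL}(\cP_1\|\cP_2)\le\tfrac12C_d(\alpha)\tn{\rho_1-\rho_2}^2,\qquad
\Ds(\cP_1\|\cP_2)\le C_d(\alpha)\tn{\rho_1-\rho_2}^2 .
\]
\end{theorem}

Theorem~\ref{thm:sharp} shows that the constant is optimal for every $\alpha$ and $d$. The proof bounds the contribution of an outcome by a linear function of its effect. The completeness relation then evaluates the sum over outcomes without loss.

\begin{proof}
We may assume $T>0$ and use \eqref{eq:jordan}. Fix a state $\rho$ and $0\ne E\in\cK$. Put $u=\Tr(\sigma_+E)$, $v=\Tr(\sigma_-E)$ and $p=\Tr(\rho E)$. We claim that
\begin{equation}\label{eq:point}
\frac{(u-v)^2}{p}\le\theta^2\big(c(u+v)-c'p\big),
\end{equation}
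where $c=c'=1/k$ in the first case of the definition of $C_d(\alpha)$, and
\[
c=\frac{k}{\theta(k+2)},\qquad c'=\frac{2}{\theta(k+2)}
\]
in the second. In both cases $\theta^2(2c-c')=C_d(\alpha)$.

Let $d=2$, and let $\lambda_1\ge\lambda_2$ be the eigenvalues of $E$. Then $\sigma_++\sigma_-=\Id$, so $u+v=\lambda_1+\lambda_2$. Since $u,v,p\in[\lambda_2,\lambda_1]$,
\[
(u-v)^2\le(\lambda_1-\lambda_2)^2\le\frac{\theta^2}k\lambda_1\lambda_2\le\frac{\theta^2}k\,p\,(u+v-p).
\]

Let $d\ge3$. By homogeneity we may assume $(u,v,p)\in[1,k]^3$. The left side of \eqref{eq:point} is convex, so it suffices to check the vertices of this cube. They give the conditions
\[
2c\ge kc',\qquad(k+1)c-c'\ge1,\qquad(k+1)c-kc'\ge1/k .
\]
For the first choice of $(c,c')$, the last two are equalities and the first reads $k\le2$. For the second choice, the first two are equalities and the last reads $k/(k+2)\ge1/k$, that is, $k\ge2$. This proves \eqref{eq:point}.

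Summing \eqref{eq:point} over the effects of $M$ gives, for every state $\rho$,
\[
\sum_y\frac{(p_1(y)-p_2(y))^2}{\Tr(\rho E_y)}\le C_d(\alpha)T^2 .
\]
We apply this with $\rho=x\rho_1+(1-x)\rho_2$ in Taylor's formula
\[
D_{KL}(\cP_1\|\cP_2)=\int_0^1(1-x)\sum_y\frac{(p_1(y)-p_2(y))^2}{xp_1(y)+(1-x)p_2(y)}\,dx .
\]
This proves the first inequality. The second follows by exchanging the states and adding.
\end{proof}

\subsection{The maximal divergence at a given distance}

For $T\in[0,1]$, define the increasing functions
\[
\Phi_2(T)=\frac{\theta T}{k+1}\log\frac{k(1+\theta T)}{k-\theta T},\qquad
\Phi_3(T)=\frac{2\theta T}{k+2}\log(1+\theta T).
\]

\begin{theorem}\label{thm:curve}
Let $0<\alpha<1$, $M\in GM(\alpha)$ and $T=\tn{\rho_1-\rho_2}$.
\begin{enumerate}
\item[(i)] If $\alpha\le1/4$, or $T\le k/(k+2)$, or the two states commute, then
\[
\Ds(\cP_1\|\cP_2)\le\max\{\Phi_2(T),\Phi_3(T)\}.
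\]
\item[(ii)] In all cases, $\Ds(\cP_1\|\cP_2)\le\max\big\{\Phi_2(T),\frac{k+2}{k+2-T}\Phi_3(T)\big\}$.
\end{enumerate}
\end{theorem}

Since $k=25/9$ at $\alpha=1/4$, part (i) covers every $\alpha$ when $T\le25/43$.

\begin{proof}
The case $T=0$ is trivial. The case $T=1$ follows from the others by Fatou's lemma, applied to the states $(1-\epsilon)\rho_i+\epsilon\Id/d$. So let $0<T<1$ and put
\[
s=1-T,\qquad N=1+\theta T,\qquad L=1+\theta s=k-\theta T,
\]
\[
f_1=f(N,1)=\theta T\log N,\qquad f_2=f(k,L)=\theta T\log(k/L).
\]
Then $\Phi_2=(f_1+f_2)/(k+1)$ and $\Phi_3=2f_1/(k+2)$. Since $NL=k+\theta^2Ts$,
\begin{equation}\label{eq:diff}
0<f_1-f_2=\theta T\log\big(1+\theta^2Ts/k\big)\le\theta^3T^2s/k .
\end{equation}

\emph{Step 1: a linear majorant.} Set
\[
g=\min\Big\{f_1-f_2,\frac{2f_1}{k+2}\Big\}\ \text{ for (i)},\qquad
g=\min\Big\{f_1-f_2,\frac{2sf_1}{k+2-T}\Big\}\ \text{ for (ii)},
\]
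and define the positive numbers
\[
w=\frac{g}{2\theta s},\qquad z=\frac{f_1+w(N+1)}{k+1}.
\]
Direct substitution gives
\begin{gather}
2(z-w)=\frac{2f_1-g}{k+1},\qquad Z_1:=z(k+1)-w(k+L)=f_1-g\ge f_2,\label{eq:Z1}\\
(k+1)(z-Lw)=f_1-\frac{g(k+2)}2,\qquad(k+1)(z-kw)=f_1-\frac{g(k+2-T)}{2s}.\notag
\end{gather}
Thus $z\ge Lw$ in case (i) and $z\ge kw$ in case (ii). In each case $2(z-w)$ is the asserted bound. It therefore suffices to prove that every $0\neq E\in\cK$ satisfies
\begin{equation}\label{eq:cert}
f\big(\Tr(\rho_1E),\Tr(\rho_2E)\big)\le Z:=z\Tr\big((\sigma_++\sigma_-)E\big)-w\Tr\big((\rho_1+\rho_2)E\big),
\end{equation}
because the right sides add up to $2(z-w)$ over the effects of $M$.

By Lemma~\ref{lem:stair} and subadditivity, we may take $E=\Id+\theta A$ with a projector $A$. Let $p_i=\Tr(\rho_iE)\in[1,k]$ and $q_\pm=\Tr(\sigma_\pm A)\in[0,1]$. By symmetry, assume $\gamma:=q_+-q_-\ge0$. Then $p_1-p_2=\theta T\gamma$. Since $q_++q_-\ge\gamma$,
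\[
Z\ge\tilde Z(p_1,p_2):=z\Big(2+\frac{p_1-p_2}T\Big)-w(p_1+p_2).
\]
The function $\tilde Z$ is affine, with
\[
\tilde Z(N,1)=f_1,\qquad\tilde Z(k,L)=Z_1\ge f_2,\qquad\tilde Z(p,p)=2(z-pw).
\]
The point $(p_1,p_2)$ lies in the convex hull of $(1,1),(k,k),(N,1),(k,L)$. In case (ii) we have $f\le\tilde Z$ at these four points, so convexity of $f$ proves (ii).

In case (i) the same argument works if $p_2\le L$, with the vertex $(L,L)$ in place of $(k,k)$. It remains to treat case (i) with $p_2>L$.

\emph{Step 2: the non-commutative correction.} Define $\eta$ by $\Tr(\tau A)=s+T\eta$. Lemma~\ref{lem:neg} says that
\begin{equation}\label{eq:eta}
\eta\le\sqrt{q_+q_-}\,.
\end{equation}
For commuting states we even have $\eta\le0$. With $x=q_++\eta$ and $x'=q_-+\eta$,
\[
p_1=L+\theta Tx,\qquad p_2=L+\theta Tx'.
\]
As $L<p_2\le p_1\le k$, we have $0<x'\le x\le1$, and $\gamma=x-x'\le x$. The ratio $(L+tx)/(L+tx')$ is non-decreasing in $t\geq 0$. Replacing $t=\theta T$ by $\theta T/x$ and using the concavity of the logarithm, we get
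\[
\log\frac{p_1}{p_2}\le\log\frac{k}{L+(k-L)x'/x}\le\Big(1-\frac{x'}x\Big)\log\frac kL .
\]
Together with \eqref{eq:Z1} this yields
\begin{equation}\label{eq:fup}
f(p_1,p_2)\le f_2\gamma^2/x\le Z_1\gamma^2/x .
\end{equation}
On the other hand, $Z_1=2(z-Lw)+\theta(z-Tw)$ is a sum of two non-negative terms. Since $x\le1$,
\begin{equation}\label{eq:Zlow}
Z=2(z-Lw)+\theta(z-Tw)(x+q_-)-\theta(z+Tw)\eta\ \ge\ Z_1x-\theta(z+Tw)\eta .
\end{equation}
If $\eta\le0$, then \eqref{eq:cert} follows from \eqref{eq:fup}, \eqref{eq:Zlow} and $\gamma\le x$. This settles commuting states. If $\eta>0$, we use the inequality
\begin{equation}\label{eq:cond}
\theta(z+Tw)\le2Z_1,
\end{equation}
which is verified in Step 3. With \eqref{eq:Zlow} and \eqref{eq:eta} it gives
\[
Z\ge Z_1(x-2\eta)=Z_1\frac{q_+^2-\eta^2}{x}\ge Z_1\frac{q_+\gamma}{x}\ge Z_1\frac{\gamma^2}x\ge f(p_1,p_2).
\]

\emph{Step 3: proof of \eqref{eq:cond}.} Since $\theta T=k-L$, inequality \eqref{eq:cond} is equivalent to
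\[
z(k+3)\ge w(3k+L).
\]
If $T\le k/(k+2)$, then $L(k+2)\ge3k$, and the claim follows from $z\ge Lw$.

Now let $T>k/(k+2)$ and $\alpha\le1/4$. Then $L<3k/(k+2)$, so it suffices to show $z\ge3kw/(k+2)$. By \eqref{eq:diff}, $w\le\theta^2T^2/(2k)$. From $\log N\ge2(N-1)/(N+1)$ we obtain $f_1\ge2\theta^2T^2/(N+1)\ge4kw/(N+1)$. Hence
\[
z(k+1)\ge w\Big(\frac{4k}{N+1}+N+1\Big)\ge4\sqrt k\,w .
\]
This is enough provided $3\sqrt k\,(k+1)/(k+2)\le4$. The left side increases with $k$ and equals $170/43<4$ at $k=25/9$.
\end{proof}

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let $T\in[0,1]$, $m\in\{2,3\}$ and $d\ge m$. There are $M\in GM(\alpha)$ and states at trace distance $T$ with $\Ds(\cP_1\|\cP_2)=\Phi_m(T)$. Consequently, the bound of Theorem~\ref{thm:curve}(i) is attained if $d\ge3$ or $\alpha\le3-2\sqrt2$. The constant $C_d(\alpha)$ is optimal for every $d$ and $\alpha$.
\end{theorem}

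\begin{proof}
Let $A_j=\proj j$ for $j<m$ and $A_m=\Id-\sum_{j<m}A_j$. By Proposition~\ref{prop:dp}, the square roots of
\[
E_j=\frac{\Id+\theta A_j}{m+\theta},\qquad j=1,\dots,m,
\]
form an $\alpha$-gentle measurement. For $m=2$ it is the qLS of \cite{BJS25}. We keep the notation $s,N,L$ and pad states with zeros.

For $m=2$, the states $\diag(T,s)$ and $\diag(0,1)$ give the distributions $(N,L)/(k+1)$ and $(1,k)/(k+1)$. For $m=3$, the states $\diag(T,0,s)$ and $\diag(0,T,s)$ give $(N,1,L)/(k+2)$ and $(1,N,L)/(k+2)$. The divergences are $\Phi_2(T)$ and $\Phi_3(T)$.

The inequality $\Phi_2\ge\Phi_3$ is equivalent to $(k+2)\log(k/L)\ge k\log N$. It holds for $k\le2$, because $\log(k/L)\ge\theta T/k$ and $\log N\le\theta T$. Finally, $\Phi_2(T)/T^2\to\theta^2/k$ and $\Phi_3(T)/T^2\to2\theta^2/(k+2)$ as $T\to0$.
\end{proof}

We can now say in which sense the qLS is optimal. Part (i) below combines Proposition~\ref{prop:dp} with the known contraction of the trace distance under privacy \cite{KOV16,CHR24,NW24}.

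\begin{corollary}\label{cor:qls}
\begin{enumerate}
\item[(i)] Every test between two states at distance $T$ that is based on $M\in GM(\alpha)$ has total error at least $1-2\alpha T/(1+\alpha^2)$. This is the error of the gentle Neyman-Pearson test of \cite{BJS25}.
\item[(ii)] If $d\ge3$ and $\alpha>3-2\sqrt2$, there are states for which an $\alpha$-gentle measurement with three outcomes gives a larger $\Ds$ than every $\alpha$-gentle measurement with two outcomes.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $E$ and $\Id-E$ lie in $\cK$, and let $h\ge l$ be the extreme eigenvalues of $E$. By \eqref{eq:jordan}, the numbers $\Tr(\rho_iE)\in[l,h]$ differ by at most $(h-l)T$. Adding $h\le kl$ and $1-l\le k(1-h)$ gives $h-l\le\theta/(k+1)=2\alpha/(1+\alpha^2)$. Taking for $E$ the sum of the effects on which the test rejects proves (i).

The same two distributions arise from the qubit effects $\diag(h,l)$ and $\Id-\diag(h,l)$ and two diagonal qubit states at distance at most $T$. So two outcomes give $\Ds\le C_2(\alpha)T^2$. For $k>2$ and small $T>0$, this is less than $\Phi_3(T)$.
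\end{proof}

\subsection{Adaptive and repeated measurements}

\begin{definition}
A measurement on $(\mathbb C^d)^{\otimes n}$ is separably $\alpha$-gentle, written $M\in SGM(\alpha,n)$, if two conditions hold. First, each operator is a product $M_y=M_{y,1}\otimes\dots\otimes M_{y,n}$. Second, for every pure product input and every outcome of positive probability, each register ends within trace distance $\alpha$ of its initial state.
\end{definition}

This class contains the locally gentle measurements of \cite{BJS25}. It also contains protocols that choose each measurement in view of earlier outcomes and return to a register several times. In that case $y$ is the whole transcript, and only the final disturbance is restricted. The next proof uses the product form of the likelihood, as in work on fully interactive local privacy \cite{DR19,JMNR19}.

\begin{corollary}\label{cor:n}
Let $M\in SGM(\alpha,n)$ and let $\cP_i^n$ be its outcome distribution under $\rho_i^{\otimes n}$. Then
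\[
D_{KL}(\cP_1^n\|\cP_2^n)\le\tfrac n2C_d(\alpha)\tn{\rho_1-\rho_2}^2,
\]
and the constant is optimal.
\end{corollary}

\begin{proof}
Fix $y$ and $i$, and prepare each register $j\neq i$ outside the kernel of $M_{y,j}$. This shows that $M_{y,i}$ satisfies \eqref{eq:gentle}. By the proof of Proposition~\ref{prop:dp}, $E_{y,i}=M_{y,i}^*M_{y,i}\in\cK$. For any state $\rho$, the operators
\begin{equation}\label{eq:marg}
E_y^{i,\rho}=E_{y,i}\prod_{j\ne i}\Tr(\rho E_{y,j})\in\cK
\end{equation}
sum over $y$ to $\Id$, by the completeness of $M$. They are therefore the effects of a measurement in $GM(\alpha)$. The log-likelihood ratio is a sum of $n$ bounded terms, so
\[
D_{KL}(\cP_1^n\|\cP_2^n)=\sum_{i=1}^n\sum_y\Tr(\rho_1E_y^{i,\rho_1})\log\frac{\Tr(\rho_1E_y^{i,\rho_1})}{\Tr(\rho_2E_y^{i,\rho_1})}.
\]
Theorem~\ref{thm:const} bounds each inner sum. Products of the measurements in Theorem~\ref{thm:sharp} show optimality.
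\end{proof}

\section{Lower bounds for adaptive gentle learning}\label{sec:learn}

\subsection{State certification}

\begin{lemma}\label{lem:cert}
Let $0<\epsilon\le1/2$. If a test of $\rho=\rho_0$ against $\tn{\rho-\rho_0}\ge\epsilon$ based on $M\in SGM(\alpha,n)$ has total error at most $1/3$, then $n\ge16/(9C_d(\alpha)\epsilon^2)$.
\end{lemma}

\begin{proof}
An eigenvector for the smallest eigenvalue of $\rho_0$ defines a state at distance at least $1/2$ from $\rho_0$. By convexity some state is at distance exactly $\epsilon$. Its outcome distribution must be at total-variation distance at least $2/3$ from that of $\rho_0$. Pinsker's inequality and Corollary~\ref{cor:n} give $4/9\le nC_d(\alpha)\epsilon^2/4$.
\end{proof}

For qubits the bound reads $n\ge(1-\alpha^2)^2/(9\alpha^2\epsilon^2)$, while $O(1/(\alpha^2\epsilon^2))$ copies suffice without adaptivity \cite{BJS25}. For $\alpha>1/2$, the order $1/\epsilon^2$ is needed even without gentleness, since $\rho_0=\Id/2$ includes the problem of testing a fair coin. The worst-case adaptive rate is thus $\Theta(1/(\alpha^2\epsilon^2))$, as conjectured in \cite{BJS25}.

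\subsection{Tomography}

Let $\mathcal R_n=\inf\sup_\rho\mathbb E_\rho\|\hat\rho-\rho\|_F^2$ be the minimax risk in Frobenius norm. The infimum is over $M\in SGM(\alpha,n)$ and all estimators $\hat\rho$. For product measurements, the rate $d^3/(n\alpha^2)$ was obtained in \cite{BJS26b}. Proposition~\ref{prop:dp} lets us find the constant. Its classical counterpart is due to Ye and Barg \cite{YB19}.

\begin{theorem}\label{thm:tomo}
For all $d\ge2$ and $0<\alpha<1$,
\[
\lim_{n\to\infty}n\mathcal R_n=V:=\frac{(d^2-1)^2}{d}\min_{r\in\{1,\dots,d-1\}}\frac{(d+\theta r)^2}{\theta^2r(d-r)} .
\]
\end{theorem}

\begin{proof}[Proof of the lower bound]
Put $\nu=d^2-1$ and $\kappa=\max_r\theta\sqrt{r(d-r)/d}\,/(d+\theta r)$, so that $V=\nu^2/(d\kappa)^2$. The inequality
\begin{equation}\label{eq:frob}
\|E-\Tr(E)\Id/d\|_F\le\kappa\Tr E
\end{equation}
holds for $E=\Id+\theta A$ by the definition of $\kappa$, with $r$ the rank of the projector $A$. By Lemma~\ref{lem:stair} it holds on $\cK$.

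Let $G_1,\dots,G_\nu$ be an orthonormal basis of the traceless hermitian matrices. Fix $\epsilon\in(0,1)$. For $\|t\|_2\le\epsilon/d$, the state $\rho_t=\Id/d+\sum_jt_jG_j$ satisfies $\rho_t\ge(1-\epsilon)\Id/d$. The score for $t_j$ is the sum over $i$ of the bounded terms $\Tr(G_jE_{y,i})/\Tr(\rho_tE_{y,i})$. As in \cite{GM00}, these terms are orthogonal: by completeness, the product of two different ones has expectation $(\Tr G_j)^2=0$. By \eqref{eq:marg} and \eqref{eq:frob}, the Fisher information matrix therefore satisfies
\[
\Tr I_n(t)=\sum_{i,y}\frac{\sum_j\big(\Tr(G_jE_y^{i,\rho_t})\big)^2}{\Tr(\rho_tE_y^{i,\rho_t})}
\le\frac{d\kappa^2}{1-\epsilon}\sum_{i,y}\Tr E_y^{i,\rho_t}=\frac{nd^2\kappa^2}{1-\epsilon}.
\]
Choose a smooth prior $\pi$ that is compactly supported in the parameter ball and whose Fisher information matrix has finite trace $J$. The van Trees inequality \cite{GL95} states that every estimator $\hat t$ has Bayes quadratic risk at least $\nu^2/(\int\Tr I_n\,d\pi+J)$. For $\hat t_j=\Tr(G_j\hat\rho)$ we have $\|\hat t-t\|_2\le\|\hat\rho-\rho_t\|_F$. Hence $\liminf_nn\mathcal R_n\ge(1-\epsilon)V$, and we let $\epsilon\to0$.
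\end{proof}

\section{Attainability: two further measurements}\label{sec:att}

\subsection{An optimal measurement for tomography}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tomo}]
Let $A$ be a projector whose rank $r$ attains $\kappa$. For a unitary $U$ put
\[
W_U=\frac{\Id+\theta UAU^*}{d+\theta r}-\frac{\Id}d,\qquad\text{so that }\|W_U\|_F=\kappa .
\]
Unitary conjugation acts irreducibly on the traceless hermitian matrices $X$. By Schur's lemma, the Haar averages of $W_U$ and $W_U\Tr(W_UX)$ are $0$ and $\kappa^2X/\nu$. By Carath\'eodory's theorem, some finitely supported distribution $(\pi_U)$ has the same averages for all $X$.

The operators $E_U=\pi_U(\Id+dW_U)$ lie in $\cK$ and sum to $\Id$, so their square roots form an $\alpha$-gentle measurement. Its outcome satisfies $\mathbb E_\rho W_U=d\kappa^2(\rho-\Id/d)/\nu$. Thus $\Id/d+\nu W_U/(d\kappa^2)$ is an unbiased estimator of $\rho$ with mean squared error at most $\nu^2/(d\kappa)^2=V$. Averaging over $n$ copies and projecting onto the convex set of states gives $\mathcal R_n\le V/n$.
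\end{proof}

For qubits, the squared trace distance is half the squared Frobenius distance. The minimax risk in squared trace distance is therefore asymptotic to $9(1+\alpha^2)^2/(16\alpha^2n)$. This is the risk bound of the qLS estimator of \cite{BJS25} with $n/3$ copies per axis. So adaptivity does not even improve its leading constant.

\subsection{Exceeding the classical value}

The threshold $k/(k+2)=1-2/(k+2)$ in Theorem~\ref{thm:curve}(i) cannot be removed, and its distance from $1$ has the right order in $k$.

\begin{proposition}\label{prop:nc}
Let $d\ge4$, $\alpha\ge9/10$ and $T=1-1/(20k)$. There are $M\in GM(\alpha)$ and states at trace distance $T$ with $\Ds(\cP_1\|\cP_2)>\max\{\Phi_2(T),\Phi_3(T)\}$.
\end{proposition}

\begin{proof}
We embed an unambiguous discrimination of two pure states \cite{Iva87} in a block of small weight. Let $s=1/(20k)$ and
\[
\ket{\psi_{1,2}}=\frac{2\ket3\pm\ket4}{\sqrt5},\qquad\ket{\varphi_{1,2}}=\frac{\ket3\pm2\ket4}{\sqrt8}.
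\]
For $j=1,2$ put
\[
\rho_j=(1-5s)\proj j+5s\proj{\psi_j},\qquad A_j=\proj j+\proj{\varphi_j}.
\]
If $d>4$, add to $A_1$ the projector onto the remaining coordinates. As $\langle\psi_1|\psi_2\rangle=3/5$, the trace distance is $1-5s+4s=T$. Moreover $0\le A_j\le\Id$ and $A_1+A_2+\frac34\proj3=\Id$. Hence
\[
E_j=\frac{\Id+\theta A_j}{k+7/4}\quad(j=1,2),\qquad E_3=\frac34\cdot\frac{\Id+\theta\proj3}{k+7/4}
\]
are the effects of an $\alpha$-gentle measurement.

We have $\Tr(\rho_jA_j)=1-3s$ and $\Tr(\rho_1A_2)=\Tr(\rho_2A_1)=0$. The third outcome has the same probability under both states. With $h(x)=\theta x\log(1+\theta x)$, the divergence is therefore $2h(T-2s)/(k+7/4)$. Since $h(x)/x^2$ is decreasing,
\[
\frac{\Ds(\cP_1\|\cP_2)}{\Phi_3(T)}\ge\Big(1-\frac{2s}T\Big)^2\frac{k+2}{k+7/4}>\Big(1-\frac4{20k-1}\Big)\frac{k+2}{k+7/4}\ge1 .
\]
The last step holds for $k\ge9$, and here $k\ge361$.

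Finally, by \eqref{eq:diff}, $\Phi_3\ge\Phi_2$ is equivalent to $(k+2)\log(1+\theta^2Ts/k)\ge2\log N$. For $k\ge361$ we have $\theta^2Ts/k\ge0.049$. The left side is then at least $0.04k\ge2\log k\ge2\log N$.
\end{proof}

By Theorem~\ref{thm:curve}(i), no commuting pair at the same distance reaches this divergence.

\section{Discussion}\label{sec:disc}

The optimal constant in the gentle qDPI is now known for every $\alpha<1$, every dimension and every number of adaptively measured copies. Some finer questions remain.

\subsection{From the constant to the whole curve}

For $d\ge3$, $\alpha>1/4$ and $T>k/(k+2)$, Theorems~\ref{thm:curve}(ii) and~\ref{thm:sharp} determine the maximal divergence only within a factor $1+1/(k+1)$. By Proposition~\ref{prop:nc}, an exact formula in this range must account for non-commuting states. For qubits, we have also not determined the maximum at a fixed $T$ when $\Phi_3(T)>\Phi_2(T)$.

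\subsection{From measurement operators to instruments}

We have worked in the model of \cite{BJS25}, with one operator per outcome. This is essential for reaching $\alpha\ge1/2$. As noted in \cite{AR19}, measuring a qubit in a basis and replacing it by $\Id/2$ moves no state by more than $1/2$, yet it distinguishes the basis states perfectly. We do not know the optimal constant for such general instruments when $\alpha<1/2$.

\section{Additional proof}\label{sec:add}

\begin{proof}[Proof of Lemma~\ref{lem:neg}]
Let $B=\Id-A$ and $X_\pm=TB\sigma_\pm B$. By \eqref{eq:jordan}, $X_+-X_-=B\rho_1B-B\rho_2B$. The triangle inequality gives
\[
\Tr|X_+-X_-|\le\Tr\big((\rho_1+\rho_2)B\big)=\Tr X_++\Tr X_-+2\Tr(\tau B).
\]
The Powers-St{\o}rmer inequality \cite{PS70} states that $\Tr|X-Y|\ge\Tr\big((\sqrt X-\sqrt Y)^2\big)$ for positive semi-definite $X,Y$. Combining the two, we obtain
\[
-\Tr(\tau B)\le\Tr\big(\sqrt{X_+}\sqrt{X_-}\big).
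\]
Take polar decompositions $\sqrt{T\sigma_\pm}\,B=U_\pm\sqrt{X_\pm}$ with unitaries $U_\pm$. Since $\sqrt{\sigma_+}\sqrt{\sigma_-}=0$ and $A,B$ are projectors,
\[
\sqrt{X_+}\sqrt{X_-}=T\,U_+^*\sqrt{\sigma_+}\,B\sqrt{\sigma_-}\,U_-=-T\,\big(U_+^*\sqrt{\sigma_+}A\big)\big(A\sqrt{\sigma_-}\,U_-\big).
\]
The two factors on the right have squared Frobenius norms $\Tr(\sigma_+A)$ and $\Tr(\sigma_-A)$. The Cauchy-Schwarz inequality completes the proof.
\end{proof}

\end{document}
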